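# Multi-Agent Path Finding For Sufficiently Large Agents Is PSPACE-Complete On Empty Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent path finding for large agents (LA-MAPF), disks of radius $r$ move along the edges of a graph drawn in the plane and must not overlap. Deciding whether an instance has a solution was first shown to be NP-hard and then PSPACE-complete. Both proofs encode a hard problem in a specially designed graph. We show that no such graph is needed. For every fixed radius of at least $10^5$ grid steps, LA-MAPF is PSPACE-complete on a 4-connected square grid without obstacles, whether the agents move one at a time or simultaneously. We also determine, up to lower-order terms, how many agents this takes. On a grid of side $N$ the threshold is $2N/\lambda$, where $\lambda=2\sqrt2\,r+O(1)$ is an explicit integer. For $r\ge21$, every instance with at most $2N/\lambda-8$ agents is solvable. For every fixed $r\ge10^5$ and $\varepsilon>0$, the problem is PSPACE-complete with at most $2N/\lambda+N^\varepsilon$ agents.

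## 1 Introduction

Multi-agent path finding (MAPF) [1] is the problem of moving several agents through a graph, from their start vertices to their goal vertices, without conflicts. In its classical version the agents are points. Finding an optimal solution is then NP-hard [2], but on undirected graphs the existence of a solution can be decided in polynomial time [3].

Physical agents have bodies. In MAPF for large agents (LA-MAPF) [4] the graph is drawn in the plane, and agents that use different vertices and edges may still collide. This matters even in an empty room. For example, put disks of radius $0.7$ on all the diagonal vertices $(0,0),(1,1),\dots,(N,N)$ of a square grid. They do not overlap and almost the whole grid is free, yet none of them can move.

Agafonov and Yakovlev [5] proved that deciding the solvability of LA-MAPF is NP-hard. They asked whether the problem is in NP, whether it is easier on planar graphs or grids, and what happens under simultaneous moves. Zhang, Kamiyama and Yoshiwatari [6] then proved PSPACE-completeness, for one move at a time, on plane graphs with horizontal and vertical edges. In both reductions the graph is assembled from separate gadgets that depend on the input.

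We consider the full 4-connected grid of side $N$, where the graph carries no information except its size. With the integer $\lambda=2\sqrt2\,r+O(1)$ defined in Section 3, we prove two results.

- For every fixed $r\ge10^5$ and $\varepsilon>0$, LA-MAPF on this grid is PSPACE-complete, even with at most $2N/\lambda+N^\varepsilon$ agents. This holds for single and simultaneous moves, and for labeled and anonymous agents (Theorem 10).
- For every $r\ge21$, all instances with at most $2N/\lambda-8$ agents are solvable, and a solution can be found in polynomial time (Theorem 12).

The first result contains the hardness results of [5] and [6]. The number $2N/\lambda$ is roughly the number of disks that fit along the diagonal. So on a sufficiently fine grid, the problem passes from always solvable to PSPACE-complete at about one diagonal of agents.

## 2 Related works

**Large Agents In MAPF.** Li et al. [4] introduced LA-MAPF and solved it by conflict-based search. Dergachev and Yakovlev [7] gave a polynomial but incomplete algorithm. Suzuki, Tamura and Okumura [8] study a related model in which separation is measured by graph distance. Table 1 compares the complexity results.

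*Table 1. Deciding the solvability of LA-MAPF.*

| Publication | Graph | Moves | Complexity |
|---|---|---|---|
| Agafonov, Yakovlev [5] | Drawn with crossings | Single | NP-hard |
| Zhang et al. [6] | Plane, axis-parallel edges | Single | PSPACE-complete |
| This paper, fixed $r\ge10^5$ | Empty square grid | Single or simultaneous | PSPACE-complete |

**Geometric Reconfiguration.** Moving blocks in a rectangular box is PSPACE-hard for rectangles of different sizes [9] and for $1\times2$ blocks in two orientations [10]. Abrahamsen et al. [11] proved PSPACE-hardness for congruent squares in a simple polygon and for congruent disks in a polygon with holes. There the polygon encodes the input. We use the Boolean formulas of [11]. We also use the idea, due to Abrahamsen and Stade [12] and applied in [11], of passing signals through crossing rows and columns of objects. In our setting the agents themselves must also form the walls and the gates.

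**Jammed Disks.** For continuous motion, Böröczky [13] and Kahle [14] constructed sparse arrangements in which no single disk can move. Diaconis, Lebeau and Michel [15] showed that the configuration space is connected when the number of disks times their radius is small enough compared with the box. Our chains and Theorem 12 are grid counterparts of these results.

## 3 Problem Statement

The *empty grid* $G_N$ has vertex set $\{0,\dots,N\}^2$ and an edge between every two vertices at distance 1. There are $k$ agents, each a disk of radius $r$ centered at a vertex. Call an integer vector *safe* if its length is at least $2r$. A *configuration* assigns a position to every agent. It is *conflict-free* if the difference of the positions of any two agents is safe.

In a *sequential step* one agent moves along an edge. In a *parallel step* any number of agents move, each along one edge. LA-MAPF asks whether given conflict-free start and goal configurations are joined by a sequence of steps through conflict-free configurations. In the *anonymous* variant the agents may end on the goal vertices in any order.

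The sequential model is that of [5, 6]. Those papers also forbid conflicts in the interior of an edge. On a grid this adds nothing, since the point of a grid edge nearest to a vertex is always an endpoint. The parallel model checks conflicts only between steps, so it is the most permissive rule for simultaneous moves.

A *corner* is a safe vector $w$ with positive coordinates such that neither $w-(1,0)$ nor $w-(0,1)$ is safe. Its coordinates are at most $\lceil2r\rceil$. Its transpose $w^\top$, obtained by exchanging the coordinates, is also a corner. Let $\lambda=\lambda(r)$ be the largest sum of the two coordinates of a corner.

**Lemma 1.** *For $r\ge21$ corners exist, and $\frac43\lceil2r\rceil\le2\sqrt2\,r-2\le\lambda<2\sqrt2\,r+1$.*

*Proof.* Let $h=\lceil\sqrt2\,r\rceil$. Then $(h,h)$ is safe, while $(h-1,h-1)$ and the shorter vector $(h,h-3)$ are not. Let $y\ge0$ be least such that $(h,y)$ is safe, so $h-2\le y\le h$. The vector $(h-1,y)$ is not safe: for $y<h$ it is no longer than $(h-1,h-1)$, and for $y=h$ it is the transpose of $(h,y-1)$. So $(h,y)$ is a corner, and $\lambda\ge2h-2$.

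For the upper bound, the coordinates of an unsafe vector sum to less than $2\sqrt2\,r$. The first inequality follows from $\lceil2r\rceil<2r+1$ and $r\ge21$. ∎

## 4 Reduction Of SAT Reconfiguration To LA-MAPF

In *SAT reconfiguration* we are given a CNF formula and two satisfying assignments. The question is whether one can be turned into the other by flipping one variable at a time while the formula stays satisfied. A clause is *positive* if none of its literals is negated, and *negative* if all are. The next lemma uses the construction of [11, Section 2.2].

**Lemma 2.** *SAT reconfiguration is PSPACE-hard even if every clause is positive or negative, and every variable occurs in one or two positive clauses and in exactly one negative clause.*

*Proof.* Hearn and Demaine [10] proved the following problem PSPACE-complete. We are given a cubic graph in which the edge weights at each vertex are $(2,2,2)$ or $(2,1,1)$. An orientation is legal if every vertex has incoming weight at least 2. We must decide whether two legal orientations are joined by single edge reversals through legal orientations.

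For each edge and each of its endpoints, introduce a variable saying that the edge points to that endpoint. A negative clause forbids both variables of an edge to be true. A vertex of type $(2,2,2)$ gives the disjunction of its three variables. A vertex of type $(2,1,1)$ gives two disjunctions, each consisting of the variables of the heavy edge and of one light edge.

An edge reversal is simulated by unsetting one variable of the edge and then setting the other. Conversely, fix one endpoint of every edge, and direct the edge to it exactly when the corresponding variable is true. This maps satisfying assignments to legal orientations, and a flip reverses at most one edge. ∎

Fix such a formula, with variables $\xi_1,\dots,\xi_n$ and clauses $C_1,\dots,C_m$. Order the clauses so that the first $m^+$ are positive and the rest are negative. Throughout Sections 4 and 5 the radius $r\ge10^5$ is fixed, and $d=2r$.

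The agents will form a tightly packed, slanted array. A variable is a row that can slide by one step. A clause is a column that has one unit too little room and can recover that unit only at a true literal. The boundary of the array is wedged between two opposite corners of the grid.

### 4.1 Rows And Columns

Define the *height* of a vector by $\beta(x,y)=3x+7y$. Write $(x,y)\succeq0$ if $x>0$, or if $x=0$ and $y\ge0$. This defines the lexicographic order. The next lemma finds two places where the circle of radius $d$ separates the nearby integer points exactly as a straight line does.

**Lemma 3.** *There are integer vectors $u,v$ such that the following holds for all $\Delta\in\{-30,\dots,30\}^2$.*

1. *$u+\Delta$ is safe iff $\Delta\succeq0$. Its first coordinate exceeds $0.99d$, and its second lies in $(2,\,0.01d)$.*
2. *$v+\Delta$ is safe iff $\beta(\Delta)\ge0$. Its first coordinate lies in $(0.39d,\,0.4d)$, and its second exceeds $0.9d$.*

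*Proof.* (1) Put $f=\lfloor d\rfloor-1$ and $y_a=\sqrt{d^2-a^2}$. Then
$$0\le y_{f+1}<y_f<y_{f-1}<\sqrt{6d}<0.01d .$$
The squares of consecutive numbers among $y_{f+1},y_f,y_{f-1}$ differ by at least $2f-1$. So the numbers themselves differ by at least $(2f-1)/(2\sqrt{6d})>100$.

Take $u=(f,\lceil y_f\rceil)$. The second coordinate of $u+\Delta$ lies in $(y_{f+1}+2,\,y_{f-1})$, and it is at least $y_f$ iff $\Delta_y\ge0$. So $u+\Delta$ is safe if $\Delta_x\ge1$ and unsafe if $\Delta_x\le-1$. For $\Delta_x=0$ it is safe iff $\Delta_y\ge0$. Its first coordinate is at least $d-32$.

(2) Let $\gamma(x,y)=7x-3y$, so that $58\|w\|^2=\beta(w)^2+\gamma(w)^2$. Put
$$B=\lfloor\sqrt{58}\,d\rfloor,\qquad s_0=\sqrt{58d^2-B^2},\qquad s_1=\sqrt{58d^2-(B-1)^2}.$$
We have $B>1.5\cdot10^6$, $s_0^2<2B+1$ and $s_1^2=s_0^2+2B-1<4B$. Hence
$$s_1-s_0>\frac{2B-1}{\sqrt{2B+1}+2\sqrt B}>0.58\sqrt B>700 .$$

On the integer points of height $B$, the values of $\gamma$ form a two-sided arithmetic progression with difference 58. Choose such a point $v$ with $s_0+300\le\gamma(v)<s_0+358$. Since $|\gamma(\Delta)|\le300$, the vector $w=v+\Delta$ satisfies $s_0\le\gamma(w)<s_1$.

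If $\beta(\Delta)\ge0$, then $58\|w\|^2\ge B^2+s_0^2=58d^2$. Otherwise $0<\beta(w)\le B-1$, and $58\|w\|^2<(B-1)^2+s_1^2=58d^2$.

Finally, $7.61d<\beta(w)<7.62d$ and $0\le\gamma(w)<2\sqrt B<0.013d$. The coordinate bounds follow from $58w=(3\beta(w)+7\gamma(w),\,7\beta(w)-3\gamma(w))$. ∎

In particular:

> (C) The vector $u$ is a corner. So is $v+\Delta$ whenever $\beta(\Delta)\in\{0,1,2\}$ and $\|\Delta\|_\infty\le29$.

The array has columns $c=0,\dots,2m$ and rows $\rho=0,\dots,8(m+n)$, with one agent for each pair. We write the position of this agent as
$$c\,u+\rho\,v+(x,y)$$
and call $(x,y)$ its *offset*. The $x$-value, $y$-value and height of an agent always refer to its offset. Two agents are *neighbors* if they are consecutive in a row or a column.

The array is *sorted* if offsets are lexicographically nondecreasing along every row and heights are nondecreasing up every column. By Lemma 3, while the offsets of neighbors differ by at most 30 in each coordinate, the array is sorted exactly when no two neighbors are in conflict.

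Every fourth row, starting with row 0, is a *main row*. From bottom to top the main rows are named
$$L_0,\dots,L_m=A_0,\ V_1,\ A_1,\ \dots,\ V_n,\ A_n=U_0,\dots,U_m .$$
The three rows between consecutive main rows form a *layer*. We use the following vectors.

| Vector | $e$ | $\tau$ | $g_1$ | $g_2$ | $g_3$ | $o_i$ |
|---|---|---|---|---|---|---|
| Value | $(0,1)$ | $(7,-3)$ | $(3,-1)$ | $(6,-2)$ | $(4,-1)$ | $(-i,2i)$ |
| Height | 7 | 0 | 2 | 4 | 5 | $11i$ |

We now describe the configurations that represent a satisfying assignment $\sigma\in\{0,1\}^n$.

### 4.2 Variables

The gadget of $\xi_i$ consists of the rows from $A_{i-1}$ to $A_i$. Let $P_i$ be the layer below $V_i$, with its rows numbered $1,2,3$ upward. Let $Q_i$ be the layer above $V_i$, with its rows numbered $1,2,3$ downward. The agents in row 1 of either layer are called *guards*.

For $0\le j\le m$, let $\pi_i(j)+1$ be the number of clauses among $C_1,\dots,C_j$ that contain the literal $\xi_i$. Let $\nu_i(j)+1$ be the number that contain $\neg\xi_i$. Thus $\pi_i(j)\in\{-1,0,1\}$ and $\nu_i(j)\in\{-1,0\}$. The *standard offsets* of the even column $2j$ are
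$$\begin{cases}
o_i+je & \text{in row } A_i,\\
o_{i-1}+(\sigma_i-1,\,1)+je & \text{in row } V_i,\\
o_{i-1}+g_1+\pi_i(j)\tau+je & \text{in all three rows of } P_i,\\
o_i-g_1+\nu_i(j)\tau+je & \text{in all three rows of } Q_i.
\end{cases}$$
Measured from $A_{i-1}$, the heights in the gadget are, from bottom to top,
$$0;\quad 2,2,2;\quad 4+3\sigma_i;\quad 9,9,9;\quad 11. \tag{1}$$

The even columns use their standard offsets, with two changes that make the outer columns independent of $\sigma$.

- In column $0$, replace $\sigma_i$ by 0, and replace $g_1$ by $g_s$ in row $s$ of $Q_i$. The heights become $0;\,2,2,2;\,4;\,6,7,9;\,11$.
- In column $2m$, replace $\sigma_i$ by 1, and replace $g_1$ by $g_s$ in row $s$ of $P_i$. The heights become $0;\,2,4,5;\,7;\,9,9,9;\,11$.

In both outer columns, consecutive heights differ by 0, 1 or 2.

### 4.3 Clauses

The gadget of $C_j$ is the part of column $2j-1$ from $A_0$ to $A_n$. Each of its agents has a *high* and a *low* offset. The high offset is the standard offset of the same row in column $2j$, except in the layers that correspond to literals of $C_j$. There it is
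$$\begin{cases}
o_{i-1}+\pi_i(j)\tau+je & \text{in all three rows of } P_i, \text{ if } \xi_i\in C_j,\\
o_i+\nu_i(j-1)\tau+je & \text{in all three rows of } Q_i, \text{ if } \neg\xi_i\in C_j.
\end{cases}$$
In (1), the first exception replaces $2,2,2$ by $0,0,0$, and the second replaces $9,9,9$ by $11,11,11$. The low offset is always the high offset minus $e$.

Each true literal of $C_j$ defines a *cut* in this column. For $\xi_i$ the cut lies between $P_i$ and $V_i$. For $\neg\xi_i$ it lies between $V_i$ and $Q_i$. In both cases the height of the high offsets jumps by 7 across the cut.

Select one cut. Agents below it take their high offsets, and agents above it take their low offsets.

### 4.4 Blocking

The remaining agents hold the array in place. Their positions do not depend on $\sigma$.

**Floor.** In column $c$, row $L_j$ has offset $\min(j,\lceil c/2\rceil)\,e$. Row $s$ of the layer between $L_{j-1}$ and $L_j$, counted upward, has offset
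$$\begin{cases}\lceil c/2\rceil e & \text{if } \lceil c/2\rceil<j,\\ (j-1)e+g_s & \text{otherwise.}\end{cases}$$

**Ceiling.** In column $c$, row $U_j$ has offset $o_n+\max(j,\lfloor c/2\rfloor)\,e$. Row $s$ of the layer between $U_{j-1}$ and $U_j$, counted downward, has offset
$$\begin{cases}o_n+je-g_s & \text{if } \lfloor c/2\rfloor<j,\\ o_n+\lfloor c/2\rfloor e & \text{otherwise.}\end{cases}$$

These definitions agree with the earlier ones on $A_0$ and $A_n$. By inspection, the rows of the floor and the ceiling are lexicographically nondecreasing, and the offsets of neighbors there differ by at most 6 in each coordinate. Consecutive heights in their columns increase by 0, 1 or 2.

**Tail.** Starting from the top right agent of the array, we append a sequence of agents, each displaced from the previous one by a corner. By (C), the vectors
$$v+(3,-1),\quad v+(-2,1),\quad v^\top,\quad v^\top$$
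are corners. Together they increase the first coordinate by one more than the second, and their transposes do the opposite. Append such groups of four until the last agent has equal coordinates. Let $k_0$ be the total number of agents so far.

Next take a corner $q$ with coordinate sum $\lambda$, and append $M$ pairs of agents with displacements $q,q^\top$. We choose $M$ in Section 6. Define $N$ so that the last agent is at $(N,N)$. The bottom left agent of the array is at $(0,0)$.

Call the resulting configurations, one for each selection of cuts, *canonical for $\sigma$*. The LA-MAPF instance consists of $G_N$ and one canonical configuration for each of the two given assignments.

A *chain* is a sequence of agents in which each is displaced from the previous one by a corner whose coordinates are both at least 2. By Lemmas 1 and 3, all the corners above meet this condition.

**Lemma 4.** *Consider a parallel step that ends in a conflict-free configuration. If the first agent of a chain does not move left or down, and the last does not move right or up, then no agent of the chain moves.*

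*Proof.* Suppose an agent moves by $a\in\{(1,0),(0,1)\}$, and its successor moves neither right nor up. Their difference was a corner $w$. It now has nonnegative coordinates that are at most those of $w-a$, so it is unsafe. Thus a move right or up propagates to the last agent of the chain. In the same way, a move left or down propagates to the first. ∎

In particular, no agent of a chain from $(0,0)$ to $(N,N)$ can move.

## 5 Correctness of reduction

An agent is *inner* if it lies strictly between columns $0$ and $2m$ and strictly between rows $A_0$ and $A_n$. A configuration is *regular* if the following hold.

- **(R1)** All agents that are not inner are at the positions given in Section 4.
- **(R2)** The array is sorted.
- **(R3)** In every even column, the agents of the rows $A_i$ have their standard offsets. The guard of $P_i$ has its standard offset, possibly plus $(1,0)$. The guard of $Q_i$ has its standard offset, possibly minus $(1,0)$.

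Suppose the array is sorted and its outer columns are in place. Then the $x$-values in each row lie between those of its two end agents. So all agents of $A_i$ have $x=-i$. Each agent of $V_i$ has $x=1-i$ or $x=-i$, and we call it *true* or *false* accordingly.

Define the *level* of an agent of $A_i$ as $y-2i$, and that of an agent of $V_i$ as $y-(2i-1)$. The standard offsets of column $2j$ have level $j$. Since $x$ is constant on $A_i$, levels are nondecreasing along $A_i$. Therefore:

> (L) If (R3) also holds, the agent of $A_i$ in column $2j-1$ has level $j-1$ or $j$.

**Lemma 5.** *In a regular configuration, the offsets of neighbors differ by at most 27 in each coordinate. So do the offsets of one agent in any two regular configurations. Every regular configuration lies in $G_N$ and is conflict-free.*

*Proof.* The floor and the ceiling were checked in Section 4.4. Consider the rows from $A_{i-1}$ to $A_i$ in columns $2j-2$, $2j-1$ and $2j$, and subtract $o_{i-1}+(j-1)e$ from their offsets.

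The outer columns give $-14\le x\le13$. By (R3) and (L), the agents of $A_{i-1}$ have height 0 or 7, and those of $A_i$ have height 11 or 18. So all heights lie in $[0,18]$, and the integer $y=(\beta-3x)/7$ lies in $[-5,8]$. This proves the first two claims.

By Lemma 3, the differences between neighbors are now safe and have positive coordinates. The same is true along the tail. So all agents lie between $(0,0)$ and $(N,N)$. A nonempty sum of such differences is also safe.

It remains to consider two agents of the array whose difference $(X,Y)$ is a sum of $a\ge1$ row differences minus a sum of $b\ge1$ column differences. By Lemma 3,
$$X>(0.99a-0.4b)\,d,\qquad -Y>(0.9b-0.01a)\,d .$$
If $b>a$, then $-Y>d$. If $a\ge b$ and $a\ge2$, then $X>d$. If $a=b=1$, then $X^2+Y^2>(0.59^2+0.89^2)d^2>d^2$. ∎

### 5.1 SAT Reconfiguration to LA-MAPF

**Lemma 6.** *Canonical configurations are regular. If the two given assignments are joined by flips through satisfying assignments, then the LA-MAPF instance has a sequential solution.*

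*Proof.* Conditions (R1) and (R3) hold by construction. We show that the rows are sorted whichever clause agents are high and whichever are low. Look at columns $2j-2$, $2j-1$ and $2j$, and suppose first that both even columns are standard.

- Outside the exceptional layers, the left neighbor of a clause agent has that agent's low offset, and the right neighbor has its high offset.
- In an exceptional layer $P_i$, the $x$-values of the two neighbors relative to the clause agent are $-4$ and $3$.
- In an exceptional layer $Q_i$, they are $-3$ and $4$.

Every offset changed in column $0$ gets a strictly smaller $x$-value, and every offset changed in column $2m$ gets a strictly larger one. So the rows are sorted.

The even columns are sorted by Section 4.2. In a clause column, the heights of the high offsets are nondecreasing and jump by 7 at every cut. The column is therefore sorted whenever a high agent lies directly below a low agent only at cuts. This proves (R2).

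We next describe two operations that pass only through regular configurations. By Lemma 5, their steps are legal.

*Changing the selected cut.* To pass from a cut to a higher cut of the same column, raise the agents between them from low to high, starting with the topmost. A high agent lies directly below a low agent only at these two cuts, so the array stays sorted. To pass to a lower cut, reverse the procedure.

*Flipping a variable.* Let two satisfying assignments differ only in $\xi_i$. No clause contains both $\xi_i$ and $\neg\xi_i$, so every clause has a true literal on another variable. Select the cuts of these literals. In each clause column, the agents of the gadget of $\xi_i$ are now all high or all low. Hence in every column from $1$ to $2m-1$, measured from $A_{i-1}$, the heights in $P_i$ are at most 2 and those in $Q_i$ are at least 9.

To make $\xi_i$ true, move the agents of $V_i$ one step right, in the column order $2m-1,\dots,1$. Each changes its relative height from 4 to 7, so the columns stay sorted. Both $x$ and $y$ stay nondecreasing along $V_i$, so this row stays sorted too. To make $\xi_i$ false, reverse the procedure.

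Perform the flips in order, and then select the cuts of the goal configuration. ∎

### 5.2 LA-MAPF to SAT Reconfiguration

In a given column, read the levels of $A_0,V_1,A_1,\dots,V_n,A_n$ in this order. A *descent* is a place where the level decreases. We name it after the layer in which it occurs.

**Lemma 7.** *Let the array be sorted, with its outer columns in place. If a column has a descent at $P_i$, then its agent of $V_i$ is true, and the $x$-values of its guard of $P_i$ and its agent of $A_{i-1}$ are congruent modulo 7. If it has a descent at $Q_i$, then its agent of $V_i$ is false, and the $x$-values of its guard of $Q_i$ and its agent of $A_i$ are congruent modulo 7.*

*Proof.* Let $t=1$ if the agent of $V_i$ is true, and $t=0$ otherwise. Let $\delta\le-1$ be the change of level at the descent. The height changes by $4+3t+7\delta$ across $P_i$, or by $7-3t+7\delta$ across $Q_i$.

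This change is nonnegative. So it is zero, with $t=1$ in the first case and $t=0$ in the second. The guard then has the same height as the adjacent agent of $A_{i-1}$ or $A_i$. The equation $3\Delta_x+7\Delta_y=0$ gives $7\mid\Delta_x$. ∎

**Lemma 8.** *If a parallel step leads from a regular configuration $Z$ to a conflict-free configuration $Z'$ in $G_N$, then $Z'$ is regular.*

*Proof.* By Lemma 5, the offsets of neighbors in $Z'$ differ by at most 29 in each coordinate. Lemma 3 then gives (R2).

*Chains.* Fix a column $c$. By (C), the following two routes are chains from $(0,0)$ to $(N,N)$ in $Z$.

- Go along $L_0$ to column $c$, up to $L_{\lceil c/2\rceil}$, along that row to column $2m$, up to $U_m$, and through the tail.
- Go up column $0$ to $U_{\lfloor c/2\rfloor}$, along that row to column $c$, up to $U_m$, along $U_m$ to column $2m$, and through the tail.

Indeed, offsets are constant on the row segments of these routes, and consecutive heights on the column segments increase by 0, 1 or 2. By Lemma 4, no agent on these routes moves. As $c$ varies, this covers the tail, both outer columns, and the rows $L_0$ and $U_m$. In particular, levels are defined in $Z'$.

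In column $c$, the agent of $L_{\lceil c/2\rceil}$ keeps its height $7\lceil c/2\rceil$, and the agent of $U_{\lfloor c/2\rfloor}$ keeps its height $11n+7\lfloor c/2\rfloor$. Since this column is sorted in $Z'$, it satisfies
$$\operatorname{level}(A_0)\ge\lceil c/2\rceil,\qquad \operatorname{level}(A_n)\le\lfloor c/2\rfloor. \tag{2}$$

*Condition (R3).* Let $c=2j$. In $Z$, the $x$-value of each guard relative to the adjacent row $A_{i-1}$ or $A_i$ is 3 or 4 modulo 7. One step cannot make it 0. By Lemma 7, the column has no descent in $Z'$. By (2), all its levels equal $j$, so its agents of the rows $A_i$ have not moved.

It follows that in $Z'$ the guard of $P_i$ is between 0 and 7 higher than the agent of $A_{i-1}$. Likewise, the guard of $Q_i$ is between 0 and 7 lower than the agent of $A_i$. In $Z$ each of these height differences was 2 or 5. A horizontal move changes it by 3, and a vertical move changes it by 7. So a guard can only stay or move horizontally between the values 2 and 5. This proves (R3).

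*Condition (R1).* By (2) and (L), the agents of $A_0$ and $A_n$ have not moved in the odd columns either. Each column of the floor or of the ceiling is thus a chain whose two ends stay put. By Lemma 4, all its agents stay put. ∎

**Lemma 9.** *If the LA-MAPF instance has a parallel solution, then the two given assignments are joined by flips through satisfying assignments.*

*Proof.* By Lemmas 6 and 8, every configuration $Z$ of the solution is regular. Let $\sigma(Z)$ be the assignment shown by the agents of $V_1,\dots,V_n$ in column $2m^+$. Since $0<m^+<m$, this gives the two prescribed assignments at the start and at the goal.

Let $Z,Z'$ be consecutive configurations. We claim that every clause $C_j$ has a literal that is true under both $\sigma(Z)$ and $\sigma(Z')$. The lemma follows, since the variables on which these assignments differ can then be flipped in any order.

Work in column $2j-1$. By (R1), the level is $j$ at $A_0$ and $j-1$ at $A_n$, so both $Z$ and $Z'$ have a descent. By (R2) and (R3), the $x$-values of the guards of $P_i$ and $Q_i$, relative to $A_{i-1}$ and $A_i$ respectively, lie in
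$$[\,3+7\pi_i(j-1),\ 4+7\pi_i(j)\,]\quad\text{and}\quad[\,-4+7\nu_i(j-1),\ -3+7\nu_i(j)\,].$$
The first interval contains a multiple of 7 only if $\xi_i\in C_j$, and the second only if $\neg\xi_i\in C_j$. By Lemma 7, descents occur only in the layers of literals of $C_j$.

*Suppose $C_j$ is positive.* Let the lowest descents of $Z$ and $Z'$ be at $P_i$ and $P_{i'}$. Since steps are reversible, we may assume $i\le i'$. The agent of $V_i$ is true in $Z$, and if $i=i'$ it is also true in $Z'$.

If $i<i'$, its level in $Z$ is at most $j-1$ by (L). Its level in $Z'$ is at least $j$, because no descent precedes it. So it moved vertically, its $x$-value did not change, and it is again true in $Z'$. Now $2j-1<2m^+$ and $x$ is nondecreasing along $V_i$. Hence $\xi_i$ is true under both assignments.

*Suppose $C_j$ is negative.* Let the highest descents be at $Q_i$ and $Q_{i'}$, and assume $i\ge i'$. The agent of $V_i$ is false in $Z$, and if $i=i'$ it is also false in $Z'$.

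If $i>i'$, its level in $Z$ is at least $j$ by (L). Its level in $Z'$ is at most $j-1$, because no descent follows it. So it moved vertically and is again false in $Z'$. Since $2j-1>2m^+$, the variable $\xi_i$ is false under both assignments. ∎

## 6 On The Intractability Of LA-MAPF On Empty Grids

**Theorem 10.** *Fix $r\ge10^5$ and $\varepsilon>0$. LA-MAPF with radius $r$ on the empty grids $G_N$ is PSPACE-complete, even for instances with $k\le2N/\lambda+N^\varepsilon$ agents. This holds for sequential and for parallel steps, and for labeled and for anonymous agents.*

*Proof.* Membership is as in [6]. Guess the configurations one after another, storing only the last two, and apply Savitch's theorem.

For hardness, use the construction of Section 4. The vectors $u,v,q$ depend only on $r$. The array has $(2m+1)(8(m+n)+1)$ agents and coordinates of size $O(m+n)$, so $k_0$ is polynomial in $m+n$. Choose $M=k_0^{\lceil1/\varepsilon\rceil}$. Then $N$ is polynomial too, so the whole grid can be written down in polynomial time. From $N\ge M\lambda$ we get
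$$k=2M+k_0\le2N/\lambda+N^\varepsilon .$$

By Lemma 6, a yes-instance of SAT reconfiguration gives an instance with a sequential solution. By Lemma 9, a no-instance gives one without even a parallel solution. With Lemma 2, this proves hardness in both models.

By Lemmas 5 and 8, every agent always stays within distance $27\sqrt2<2r$ of its own goal. Distinct goals are at least $2r$ apart, so no agent can reach the goal of another. The anonymous instance therefore has the same answer. ∎

## 7 On The Solvability Of LA-MAPF Below The Threshold

With slightly fewer agents, pushing all of them toward one corner always frees a strip along a side of the grid. In this section $r\ge21$ and $b=\lceil2r\rceil$, so $\lambda\ge4b/3$ by Lemma 1. We write positions as $(X,Y)$.

**Lemma 11.** *Consider a conflict-free configuration of $k$ agents in which no agent can make a sequential step left or down. Then the largest coordinates of the agents satisfy $X_{\max}+Y_{\max}\le\lambda(k-1)$.*

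*Proof.* An agent at $p$ with $X>0$ has a *left blocker*, that is, an agent at $p'\neq p$ such that $p-p'-(1,0)$ is unsafe. Since $p-p'$ is safe, the blocker has a strictly smaller $X$. Both coordinates of $p-p'$ are at most $b$ in absolute value. Down blockers are defined in the same way.

Follow left blockers from a rightmost agent until $X=0$. Follow down blockers from a topmost agent until $Y=0$. This gives two simple paths on the set of agents. Let $H$ be their union, viewed as a simple undirected graph. The decrease of $X$ along the first path plus the decrease of $Y$ along the second equals $X_{\max}+Y_{\max}$. We split this sum among the bridges of $H$ and the components that remain when the bridges are deleted.

A bridge used by only one path contributes at most $b\le\lambda$. If a bridge is used by both paths, the absolute values of the coordinates of its difference vector form a corner. So it also contributes at most $\lambda$.

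Now take a remaining component with $\kappa$ vertices. In a breadth-first search of it, two consecutive distance classes cannot both be single vertices, since the edge between them would be a bridge. So any two consecutive classes contain at least three vertices, and the class at distance 1, if nonempty, contains at least two. Pairing the classes from the far end shows that the diameter is at most $\frac23(\kappa-1)$.

Each of our two paths meets the component in at most one subpath, and the contribution of that subpath depends only on its endpoints. So the component contributes at most $2b\cdot\frac23(\kappa-1)\le\lambda(\kappa-1)$.

The number of bridges plus the sum of the numbers $\kappa-1$ is the number of edges in a spanning forest of $H$. This is at most $k-1$. ∎

**Theorem 12.** *Let $r\ge21$. Every LA-MAPF instance on $G_N$ with $k\le2N/\lambda-8$ agents has a sequential solution with $O(kN)$ steps, which can be found in time polynomial in $N$.*

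*Proof.* Call the vertices $(N-2bs,\,N-2bt)$, for integers $s,t\ge0$, *parking places*. Call the grid lines $X=N-b(2s+1)$ and the line $Y=N-b$ *aisles*. The aisles are connected and keep distance at least $b$ from all parking places. Each parking place is joined to an aisle by a horizontal segment of length $b$ that keeps distance at least $b$ from all other parking places. So parked agents never obstruct travel to a vacant parking place.

We first show that all agents can be parked, starting from any conflict-free configuration. Move agents left and down for as long as possible, which takes at most $2kN$ steps. By Lemma 11,
$$\min(X_{\max},Y_{\max})\le\lambda(k-1)/2\le N-9\lambda/2\le N-6b .$$
The set of parking places is symmetric in the two coordinates, so we may assume $X_{\max}\le N-6b$. The three lines $X=N$, $X=N-2b$ and $X=N-4b$ contain more than $3N/(2b)\ge2N/\lambda>k$ parking places.

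Repeatedly take a rightmost agent among those with $X\le N-6b$, and move it right to the aisle $X=N-5b$. It moves away from the other such agents and stays at distance at least $b$ from the agents already moved. Then lead it along the aisles, keeping $X\ge N-5b$, to a vacant place on one of the three lines. This takes $O(N)$ steps per agent.

Apply this procedure to both the start and the goal configuration. Steps are reversible, so it remains to connect two parked configurations. For each agent in turn, move any other agent occupying its target to a vacant parking place, and then move the agent to its target. This takes $O(kN)$ steps in total. ∎

## 8 Discussion

Theorem 12 is tight up to its additive constant. If $\lambda$ divides $N$, take a corner $q$ with coordinate sum $\lambda$ and alternate the displacements $q$ and $q^\top$. This gives a chain of $2N/\lambda+1$ agents from $(0,0)$ to $(N,N)$. The proof of Lemma 4 shows that none of them can move, so exchanging the goals of two agents gives an unsolvable instance.

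Theorem 10 does not depend on how simultaneous moves are modeled. Its yes-instances have sequential solutions, and its no-instances have no parallel ones. Hardness therefore holds for every rule between these two extremes. This includes synchronous motion with continuous collision checking, and rules that allow joint moves which cannot be split into single ones, the case left open in [5].

The reduction needs $r\ge10^5$ for Lemma 3, and we have not optimized this constant. Our proofs also rely on 4-connectivity, since a diagonal move may free an agent from a chain.

## 9 Conclusions And Future Work

For every fixed radius $r\ge10^5$, LA-MAPF is PSPACE-complete on empty 4-connected square grids. The sizes and positions of the agents are enough to cause this hardness, even when the agents cover a vanishing fraction of the area. Hardness begins at $2N/\lambda$ agents up to lower-order terms, and with eight agents fewer than that every instance is solvable.

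For $r\le1/2$, the sequential problem is classical MAPF and is decidable in polynomial time [3]. We leave open the complexity on empty grids for $1/2<r<10^5$. Other open questions are whether the term $N^\varepsilon$ can be reduced, and whether a similar threshold exists on 8-connected grids.
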